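# The Logarithmic Bound on the Depth of Decision Trees for Finding All Applicable Rules Is Asymptotically Sharp

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the task of finding all rules of a DRS (Decision Rule System) that are applicable to a given input. Durdymyradov and Moshkov showed that a greedy DDT (Deterministic Decision Tree) solves this task with depth at most $h\ln L+1$, where $h$ is the minimum depth of an NDT (Nondeterministic Decision Tree) and $L$ is the total length of the rules. We prove that no algorithm can improve the leading constant. The largest ratio of the minimum depths of DDTs and NDTs over DRSs of total length at most $L$ is $\ln L-\Theta(\ln\ln L)$. The lower bound holds for binary DRSs in which at most one rule is applicable to each input. We also show that, if the minimum depth of an NDT is at most $h$ and the total length is at most $L\ge h$, then the worst-case minimum depth of a DDT is $\Theta(h\min\{\lambda+1,h\})$, where $\lambda=\ln(L/h)$. It is asymptotic to $h\lambda$ when $\lambda\to\infty$ and $\lambda/h\to0$, and to $h^2/2$ when $h$, $\lambda/h$, and the number of feature values all tend to infinity.

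**Keywords:** Deterministic Decision Tree, Nondeterministic Decision Tree, Decision Rule System, Uncertainty Measure, Lower Bound

## 1. Introduction

A DRS (Decision Rule System) does not prescribe the order in which the features of an input should be examined. When feature values are costly, it is natural to let a DT (Decision Tree) choose this order [1]-[3]. The depth of a DDT (Deterministic Decision Tree) measures how many values are needed to find the answer. The depth of an NDT (Nondeterministic Decision Tree) measures how many are needed to justify it.

Our main subject is the AAR (All Applicable Rules) task: given a DRS $S$ whose features take $k\ge2$ values, find all rules whose conditions are true for the input. Let $h^d$ and $h^a$ be the minimum depths of a DDT and an NDT for this task, and let $L(S)$ be the total length of the rules. Durdymyradov and Moshkov [1] proved that

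$$h^d\le (h^a)^2\qquad\text{and}\qquad h^d\le h^a\ln L(S)+1. \tag{1}$$

The first inequality extends a classical bound for Boolean functions (see [4]). The second comes from a greedy algorithm guided by an uncertainty measure. We ask how far these bounds can be improved for the AAR task.

Examples on which a greedy algorithm loses a logarithmic factor against the optimum are familiar from the set cover problem [5]. They do not answer our question, since we need a DRS for which *every* DDT is deep. If only some inputs are allowed, binary search gives a logarithmic gap between DDTs and NDTs. Here every tuple of feature values is a possible input, and each must have a short justification.

The closest lower bounds that we know come from query complexity. The pointer function of Göös, Pitassi, and Watson [6] (see also [7]) can be written as a binary DRS with pairwise inconsistent rules. Up to logarithmic factors, its rules have length $m$, its certificates have size $m$ [8], and $h^d\ge m^2$. This gives a ratio $h^d/h^a$ of at least $\ln L/(\ln\ln L)^{O(1)}$, where $L=L(S)$. Pabbaraju [9] recently obtained a quadratic gap between $h^d$ and the length of pairwise inconsistent binary rules with no logarithmic loss (see also [10]). For his systems, however, $h^a$ is also quadratic in the rule length, so the ratio $h^d/h^a$ is bounded.

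Let $R_k(L)$ be the largest value of $h^d/h^a$ over DRSs with $L(S)\le L$. Our main result is that, for every $k\ge2$ and all sufficiently large $L$,

$$\ln L-16\ln\ln L-4\le R_k(L)\le \ln L-\ln\ln L+2 .$$

Thus the second bound in (1) is asymptotically sharp, including its constant, even for optimal DDTs. The DRSs in the lower bound are binary and have pairwise inconsistent rules. The lower bound also holds for the other four tasks listed in Section 2.1 of [1], such as deciding whether any rule is applicable. As a corollary, the same two estimates hold for the largest ratio of decision tree depth to certificate complexity among Boolean functions whose submodular goal value [11] [12] is at most $L$.

We then consider the two bounds in (1) together. Let $H_k(h,L)$ be the largest value of $h^d$ over DRSs with $h^a\le h$ and $L(S)\le L$, where $L\ge h$, and put $\lambda=\ln(L/h)$. We show that $H_k(h,L)=\Theta(h\min\{\lambda+1,h\})$ with absolute constants. We also find the leading term on both sides of the transition at $\lambda=\Theta(h)$:

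- $H_k(h,L)\sim h\lambda$ if $\lambda\to\infty$ and $\lambda/h\to0$, for every $k\ge2$.
- $H_k(h,L)\sim h^2/2$ if $h$, $\lambda/h$, and $k$ all tend to infinity.

The new results are the lower bounds. The upper bounds are routine refinements of known arguments.

As in [6] [7] [9], we divide the features into blocks, and each rule fixes one whole block and a few features of other blocks. Our adversary changes its answers in a block after a fixed number of queries, as in [6] [7]. Our additional step is to keep very few rules. With $m$ blocks of size about $s$, the adversary abandons a block after only $t\ll s$ queries. A random choice of one feature in each block then misses all these queries with probability about $e^{-mt/s}$, so about $e^{mt/s}$ choices suffice. When $m\ll s$, the number $mt/s$ is also, asymptotically, the depth ratio that the adversary forces.

These choices form a hitting set for combinatorial rectangles (compare [13]), which we obtain by the covering argument of Stein and Lovász [14] [15]. Each choice is named by a sparse word written in a small part of a block, in the spirit of codes for memory with defective cells [16].

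Section 2 contains the definitions, and Section 3 the upper bounds. Section 4 develops the block construction. Section 5 applies it to $R_k(L)$, and Section 6 to $H_k(h,L)$. Section 7 concludes the paper.

## 2. Definitions

Our terminology is close to that of [1]. We write $E_k=\{0,\dots,k-1\}$ for $k\ge2$, and $[m]=\{1,\dots,m\}$.

### 2.1. DRSs—Decision Rule Systems

An *equation system* is a finite set of equations $f=b$, where $f$ is a feature and $b$ is a value. It is *consistent* if it does not assign two different values to one feature.

**Definition 1** *A DR (Decision Rule) $r$ consists of a nonempty consistent equation system $K(r)$ and a nonnegative integer, its decision. The length of $r$ is $|K(r)|$. A DRS over $E_k$ is a finite nonempty set $S$ of DRs whose equations use only values from $E_k$. Its total length is $L(S)=\sum_{r\in S}|K(r)|$.*

A DRS over $E_2$ is called *binary*. It is also a DRS over $E_k$ for every $k\ge2$.

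Let $S$ be a DRS over $E_k$ whose DRs involve $n$ features. A tuple $\bar b\in E_k^n$ gives a value to each feature, and $K(S,\bar b)$ denotes the corresponding system of $n$ equations. A DR $r$ is *applicable* for $\bar b$ if $K(r)\subseteq K(S,\bar b)$. We call $S$ *disjoint* if at most one of its DRs is applicable for each tuple.

All equation systems below use features of $S$ and values from $E_k$. For a consistent system $\alpha$, let $E_k^n(\alpha)$ be the set of tuples that satisfy it.

**Definition 2** *A consistent system $\alpha$ refutes a DR $r$ if $\alpha\cup K(r)$ is inconsistent. It settles $r$ if it refutes $r$ or contains $K(r)$.*

A *solution map* is any function $\varphi$ defined on $E_k^n$. The map $\varphi_{AAR}$ sends a tuple to the set of DRs applicable for it. This map is constant on $E_k^n(\alpha)$ if and only if $\alpha$ settles every DR of $S$, because an unsettled DR is applicable for one tuple of $E_k^n(\alpha)$ and not for another. In particular, $\varphi_{AAR}$ is not constant on $E_k^n$.

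**Definition 3** *A solution map is detecting if its value depends only on the set of applicable DRs, and its value for the empty set differs from its value for every one-element set.*

Suppose that all DRs have decision 1. Then all five maps listed in Section 2.1 of [1] are detecting. These are the existence of an applicable DR, the set of applicable DRs, their number, the set of their decisions, and their least most frequent decision (which is 0 if no DR is applicable).

### 2.2. DTs—Decision Trees

A DDT for $\varphi$ queries features one at a time, choosing each query according to the previous answers, and stops when the answers determine the value of $\varphi$.

In an NDT for $\varphi$, several paths from the root to a leaf may agree with one tuple. Every tuple $\bar b$ must agree with at least one such path, and every path that agrees with $\bar b$ must end with the solution $\varphi(\bar b)$.

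The *depth* of a DT is the largest number of queries on a path. The minimum depths of a DDT and an NDT for $\varphi$ are denoted by $h^d(\varphi,S,k)$ and $h^a(\varphi,S,k)$. For $\varphi=\varphi_{AAR}$, we write $h^d(S,k)$ and $h^a(S,k)$.

A *certificate* for $\bar b$ is a system $\beta\subseteq K(S,\bar b)$ such that $\varphi$ is constant on $E_k^n(\beta)$. We use two results from [1]. By its Lemma 2, $h^a(\varphi,S,k)$ is the least $h$ such that every tuple has a certificate with at most $h$ equations. By its Theorem 1,

$$h^a(\varphi,S,k)\le h^d(\varphi,S,k)\le h^a(\varphi,S,k)^2. \tag{2}$$

**Definition 4** *For integers $k\ge2$ and $L\ge h\ge1$, let*

$$R_k(L)=\max\left\{\frac{h^d(S,k)}{h^a(S,k)}: L(S)\le L\right\},$$

$$H_k(h,L)=\max\{h^d(S,k): h^a(S,k)\le h,\ L(S)\le L\},$$

*where $S$ ranges over DRSs over $E_k$.*

### 2.3. Uncertainty Measures

Let $\gamma$ assign a nonnegative integer to each consistent equation system. For an equation $e$ whose feature does not occur in $\alpha$, put $\Delta(\alpha,e)=\gamma(\alpha)-\gamma(\alpha\cup\{e\})$.

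**Definition 5** *The function $\gamma$ is an uncertainty measure for $\varphi$ if it satisfies the following conditions:*

- *$\gamma(\alpha)=0$ exactly when $\varphi$ is constant on $E_k^n(\alpha)$.*
- *$\Delta(\alpha,e)\ge\Delta(\alpha',e)\ge0$ whenever $\alpha\subseteq\alpha'$ and the feature of $e$ does not occur in $\alpha'$.*

For a Boolean function $\psi$, these conditions say that $\gamma(\varnothing)-\gamma$ is a goal function in the sense of [12]. The least possible value of $\gamma(\varnothing)$ is the *goal value* $\Gamma(\psi)$.

## 3. Preliminary Discussion

Definition 13 of [1] requires $\Delta(\alpha,e)\ge\Delta(\alpha',e)$ only for $\alpha=\varnothing$. The proof of Lemma 4 there uses this inequality for arbitrary $\alpha$, and the weaker condition is not sufficient. To see this, take a nonconstant map $\varphi$ and put $\gamma(\varnothing)=2$. For $\alpha\ne\varnothing$, let $\gamma(\alpha)$ be 0 if $\varphi$ is constant on $E_k^n(\alpha)$ and 1 otherwise. This function meets the weaker condition, but the resulting bound $h^d\le h^a\ln2+1$ is false when $h^a\ge4$. We therefore use Definition 5.

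The bounds (1) are not affected. The measure used in [1] for the AAR task is

$$\gamma_S(\alpha)=\sum_{r\in S:\ \alpha\text{ does not refute }r}|K(r)\setminus\alpha| ,$$

so that $\gamma_S(\varnothing)=L(S)$. It vanishes exactly when all DRs are settled. A DR refuted by $\alpha$ contributes nothing to $\Delta(\alpha,e)$. Any other DR $r$ contributes 1 if $e\in K(r)$, contributes $|K(r)\setminus\alpha|$ if $e$ contradicts $K(r)$, and contributes 0 otherwise. These contributions are nonnegative and do not increase when $\alpha$ grows. Hence $\gamma_S$ satisfies Definition 5 for $\varphi_{AAR}$.

We now prove the two upper bounds that we need. The first is the greedy analysis of [1], with the standard separate treatment of the last steps (compare [3] [5]).

**Lemma 1** *Let $\gamma$ be an uncertainty measure for a nonconstant solution map $\varphi$. Then $h^d(\varphi,S,k)\le\gamma(\varnothing)$. Moreover, if $h$ and $L$ are integers with $h^a(\varphi,S,k)\le h\le L$ and $\gamma(\varnothing)\le L$, then*

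$$h^d(\varphi,S,k)\le h\left(\ln(L/h)+1\right).$$

*Proof.* Let $h\ge h^a(\varphi,S,k)$. Let $\alpha$ be the system of answers obtained so far, and suppose that $\gamma(\alpha)>0$. Extend $\alpha$ to a tuple by giving each remaining feature $f$ a value $b$ that minimizes $\Delta(\alpha,f=b)$. This tuple has a certificate $\beta$ with $|\beta|\le h$. Since $\gamma(\alpha\cup\beta)=0$, Definition 5 gives

$$\gamma(\alpha)\le\sum_{e\in\beta\setminus\alpha}\Delta(\alpha,e).$$

Hence some feature decreases $\gamma$ by at least $\gamma(\alpha)/h$, whatever its value is. The DDT queries such a feature. As $\gamma$ is integer-valued, each query decreases it by at least 1. This proves the first statement, and also the second when $L=h$.

Let $L>h$ and $p=\lceil h\ln(L/h)\rceil$. After $p$ queries, the value of $\gamma$ is at most $L(1-1/h)^p<h$, so at most $h-1$ further queries are needed. Finally, $p+h-1\le h\ln(L/h)+h$. □

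The second bound comes from the classical proof of (2), once we notice that for the AAR task its rounds become shorter.

**Lemma 2** *If $h^a(S,k)\le h$, then $h^d(S,k)\le h(h+1)/2$.*

*Proof.* For $w\subseteq S$, put $K(w)=\bigcup_{r\in w}K(r)$. Call $w$ *compatible* with $\alpha$ if $K(w)\cup\alpha$ is consistent. Let $\nu(\alpha)$ be the largest value of $|K(w)\setminus\alpha|$ over such sets $w$. If all DRs of $w$ are applicable for a tuple, then every certificate for this tuple contains $K(w)$. Therefore $\nu(\varnothing)\le h$. If $\nu(\alpha)=0$, then all DRs are settled.

Suppose that $\nu(\alpha)>0$. Take an inclusion-maximal set $w$ compatible with $\alpha$ and query the features of $K(w)\setminus\alpha$. This takes at most $\nu(\alpha)$ queries and gives a system $\alpha'\supseteq\alpha$.

Let $w'$ be compatible with $\alpha'$. If $K(w')$ involves a newly queried feature, then $|K(w')\setminus\alpha'|<|K(w')\setminus\alpha|\le\nu(\alpha)$. Otherwise, $w\cup w'$ is compatible with $\alpha$, so $w'\subseteq w$ by maximality. As $K(w')$ involves no newly queried feature, we then have $K(w')\subseteq\alpha$. Thus $\nu(\alpha')\le\nu(\alpha)-1$. Repeating this step settles all DRs with at most $h+(h-1)+\dots+1$ queries. □

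## 4. Block Systems of Decision Rules

All our lower bounds use one construction. Divide $n$ features into blocks $B_1,\dots,B_m$. For each $j\in[m]$, fix the following data:

- a nonempty set $G_j\subseteq B_j$, whose features are called *guards*;
- an integer $t_j$ with $0\le t_j<|G_j|$;
- a set of indices $I_j$ with $[j-1]\subseteq I_j\subseteq[m]\setminus\{j\}$.

A *word* of block $j$ is a map $u:B_j\to E_k$ such that $u(f)\ne1$ for all $f\in G_j$. A *pointer* of block $j$ is a tuple $p=(p_i)_{i\in I_j}$ of guards $p_i\in G_i$. A word and a pointer define a *DR of block $j$*:

$$\bigwedge_{f\in B_j}\bigl(f=u(f)\bigr)\ \wedge\ \bigwedge_{i\in I_j}(p_i=1)\ \to\ 1 .$$

**Definition 6** *A block system is a set of such DRs that contains at least one DR of each block and in which different DRs of the same block have different words.*

**Lemma 3** *Every block system $S$ is disjoint. The lengths of its DRs and the numbers $h^a(\varphi,S,k)$, for all detecting maps $\varphi$, are at most $\max_j(|B_j|+|I_j|+1)$.*

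*Proof.* Two DRs of the same block are inconsistent because their words differ. If $i<j$, then a DR of block $j$ sets a guard of $B_i$ to 1, whereas every DR of block $i$ gives this guard another value. Hence $S$ is disjoint. A DR of block $j$ has length $|B_j|+|I_j|$.

A system that settles all DRs determines the value of every detecting map. It is therefore enough to find a sufficiently small such system inside $K(S,\bar b)$ for each tuple $\bar b$. If a DR $r$ is applicable for $\bar b$, we take $K(r)$.

Suppose that no DR is applicable. Call a block *closed* if one of its guards has value 1 in $\bar b$. This single equation refutes all DRs of the block. If every block is closed, then $m=|I_m|+1$ equations suffice.

Otherwise, let $B_j$ be the first block that is not closed. Take the values of all features of $B_j$, together with one guard of value 1 from each earlier block. The latter equations refute all DRs of earlier blocks. The former refute all DRs of later blocks, since each of these DRs needs a guard of value 1 in $B_j$. They also refute all DRs of block $j$ except at most one. That DR is not applicable, so one more equation refutes it. We have used at most $|B_j|+j\le|B_j|+|I_j|+1$ equations. □

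**Definition 7** *A set $A$ of features is sparse if $|A\cap B_i|\le t_i$ for all $i\in[m]$. A DR avoids $A$ if it is not refuted by $\{f=0:f\in A\}$. A block system is rich if, for every sparse set $A$ and every $j\in[m]$, it contains a DR of block $j$ that avoids $A$.*

Thus a DR of block $j$ avoids $A$ exactly when its word vanishes on $A\cap B_j$ and its pointer contains no feature of $A$.

**Lemma 4** *Let $S$ be a rich block system and $T=\sum_{j=1}^m(t_j+1)$. Queries can be answered so that, while fewer than $T$ features have been queried, the answers extend both to a tuple with no applicable DR and to a tuple with exactly one. Consequently, $h^d(\varphi,S,k)\ge T$ for every detecting map $\varphi$.*

*Proof.* Answer a new query to $f\in B_i$ by 1 if $f$ is a guard and at least $t_i$ features of $B_i$ have already been queried. Answer every other new query by 0. A repeated query receives its earlier answer.

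At most $t_i<|G_i|$ guards of $B_i$ ever receive the answer 0. Setting all unqueried features to 1 therefore gives a tuple in which every block has a guard of value 1. No DR is applicable for this tuple.

If fewer than $T$ features have been queried, then some block $B_j$ contains at most $t_j$ of them, and all these have received the answer 0. Let $A$ consist of the queried features of $B_j$ and all guards that have received the answer 0. This set is sparse, so some DR $r$ of block $j$ avoids it. The word of $r$ agrees with the answers in $B_j$. Each guard in its pointer is either unqueried or has received the answer 1. Hence the answers extend to a tuple for which $r$ is applicable. By Lemma 3, no other DR is applicable for that tuple. □

It remains to find a rich system with few DRs.

**Lemma 5** *Let $0<\sigma\le1$, $0<\theta\le\prod_{i=1}^m(1-t_i/|G_i|)$, and $M=\lceil 2n/(\sigma\theta)\rceil$. For each $j$, let $U_j$ be a set of words of block $j$. Suppose that, for every $j$ and every sparse set $A$, at least $\max\{\sigma|U_j|,\,2M\}$ words of $U_j$ vanish on $A\cap B_j$. Then there is a rich block system with $mM$ DRs whose words belong to the sets $U_j$.*

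*Proof.* Fix $j$. We choose $M$ DRs of block $j$ one after another. Suppose that fewer than $M$ have been chosen. Take a uniformly random unused word of $U_j$ and, independently, a uniformly random pointer.

Let $A$ be sparse. At least half of the words of $U_j$ that vanish on $A\cap B_j$ are still unused, so the random word vanishes there with probability at least $\sigma/2$. The pointer contains no feature of $A$ with probability at least $\theta$. Thus the random DR avoids $A$ with probability at least $\sigma\theta/2$.

By averaging, some choice avoids at least a fraction $\sigma\theta/2$ of the sparse sets that no earlier DR of block $j$ avoids. We make this choice. After $M$ steps, the number of sparse sets that are not avoided is at most

$$2^n(1-\sigma\theta/2)^M\le2^ne^{-n}<1 .$$

Doing this for every $j$ gives the required system. □

## 5. Sharpness of the Logarithmic Bound

We first choose the parameters of the construction for binary features.

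**Proposition 6** *Let $\ell\ge20$ and $3\le q\le\ell$ be integers. There is a binary rich block system $S_{q,\ell}$ with the following properties:*

*(a) $|S_{q,\ell}|\le\ell^{11}e^{\ell+\ell/q}$, and every DR has length at most $(q+1)^3\ell$.*

*(b) $\sum_j(t_j+1)\ge q^3\ell^2$, and, for every $k\ge2$ and every detecting map $\varphi$,*

$$h^a(\varphi,S_{q,\ell},k)\le(q+1)^3\ell,\qquad h^d(\varphi,S_{q,\ell},k)\ge q^3\ell^2 .$$

*(c) Any two distinct DRs assign different values to at least two common features.*

*Proof.* Take $m=q^2\ell$ blocks, and put $t_j=q\ell$ and $I_j=[m]\setminus\{j\}$. Each block has $(q^3+q)\ell$ guards and $\rho=(q^2+q+1)\ell$ other features, which form its *register*. Then

$$|B_j|+|I_j|+1=(q^3+2q^2+2q+1)\ell\le(q+1)^3\ell. \tag{3}$$

Let $U_j$ consist of the words that equal 1 on exactly $\ell$ features of the register and equal 0 on the rest of the block.

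We check the conditions of Lemma 5. First,

$$\prod_{i=1}^m\left(1-\frac{t_i}{|G_i|}\right)=\left(1+\frac1{q^2}\right)^{-q^2\ell}\ge e^{-\ell},$$

so we may take $\theta=e^{-\ell}$. Next, for a sparse set $A$, the number of words of $U_j$ that vanish on $A\cap B_j$ is at least

$$\binom{\rho-q\ell}{\ell}=\binom{(q^2+1)\ell}{\ell}\ge q^{2\ell}. \tag{4}$$

Their fraction in $U_j$ is at least

$$\prod_{i=0}^{\ell-1}\left(1-\frac{q\ell}{\rho-i}\right)\ge\left(1-\frac{q}{q^2+q}\right)^{\ell}=\left(1+\frac1q\right)^{-\ell}\ge e^{-\ell/q},$$

so we may take $\sigma=e^{-\ell/q}$.

Since $q\ge3$, the number of features satisfies $n\le q^2(q+1)^3\ell^2\le\frac{64}{27}q^5\ell^2$. Therefore

$$M=\left\lceil 2ne^{\ell+\ell/q}\right\rceil\le5q^5\ell^2e^{\ell+\ell/q}.$$

We have $e^{1+1/q}\le e^{4/3}<4$, and $2430\ell^2\le2^\ell$ for $\ell\ge20$. Hence

$$2M\le10q^5\ell^2\,4^\ell\le q^5\,8^\ell/243\le q^5\,3^{2\ell-5}\le q^{2\ell}.$$

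By (4), Lemma 5 applies. It gives a binary rich block system with

$$mM\le5q^7\ell^3e^{\ell+\ell/q}\le\ell^{11}e^{\ell+\ell/q}$$

DRs. We also have $\sum_j(t_j+1)>m\cdot q\ell=q^3\ell^2$. Statements (a) and (b) now follow from (3) and Lemmas 3 and 4.

Two distinct words of $U_j$ have the same number of ones, so they differ in at least two places. If two DRs belong to different blocks, then each sets to 1 a guard that the other sets to 0. This proves (c). □

**Theorem 7** *There is an absolute constant $L_0$ such that, for all integers $L\ge L_0$ and $k\ge2$,*

$$\ln L-16\ln\ln L-4\le R_k(L)\le\ln L-\ln\ln L+2 .$$

*Moreover, for each $L\ge L_0$, there is a binary disjoint DRS $S$ with $L(S)\le L$ and all decisions equal to 1 such that*

$$h^d(\varphi,S,k)\ge(\ln L-16\ln\ln L-4)\,h^a(\varphi,S,k)$$

*for every $k\ge2$ and every detecting map $\varphi$.*

*Proof.* Put $\ell=\lfloor\ln L-16\ln\ln L\rfloor$. For large $L$, we have $20\le\ell\le\ln L$. Let $S=S_{\ell,\ell}$. By Proposition 6(a),

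$$L(S)\le(\ell+1)^3\ell\cdot\ell^{11}e^{\ell+1}\le\ell^{16}e^\ell\le L .$$

By Proposition 6(b), every detecting map satisfies

$$\frac{h^d(\varphi,S,k)}{h^a(\varphi,S,k)}\ge\ell\left(1+\frac1\ell\right)^{-3}\ge\ell-3\ge\ln L-16\ln\ln L-4 .$$

This proves the lower bounds.

For the upper bound, consider any nonconstant solution map that has an uncertainty measure $\gamma$ with $\gamma(\varnothing)\le L$. Write $h^a$ and $h^d$ for its minimum depths. By (2) and Lemma 1, $h^a\le h^d\le L$. If $h^a\ge\frac12\ln L$, then Lemma 1 gives

$$h^d/h^a\le\ln(L/h^a)+1\le\ln L-\ln\ln L+2 .$$

If $h^a<\frac12\ln L$, then (2) gives $h^d/h^a<\frac12\ln L\le\ln L-\ln\ln L$. It remains to apply this to $\varphi_{AAR}$ and $\gamma_S$ for an arbitrary DRS $S$ with $L(S)\le L$. □

In Section 6 of [1], the logarithmic bound is stated for a family $W$ of special subsets of $S$, in the form $h^a(\ln|W|+\ln n)+1$. The AAR task is the case in which $W$ consists of all one-element subsets. For $S_{\ell,\ell}$, we have $\ln|W|+\ln n\le\ell+O(\ln\ell)$, so this form of the bound is also asymptotically sharp.

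The next statement shows that the general greedy bound remains sharp for tasks with two solutions, even if the best uncertainty measure is used. For a Boolean function $\psi$, let $D(\psi)$ and $C(\psi)$ be the minimum depths of a DDT and an NDT, that is, its decision tree depth and its certificate complexity.

**Corollary 1** *For $L\ge L_0$, the largest value of $D(\psi)/C(\psi)$ over nonconstant Boolean functions with $\Gamma(\psi)\le L$ lies between $\ln L-16\ln\ln L-4$ and $\ln L-\ln\ln L+2$.*

*Proof.* The upper bound was obtained in the proof of Theorem 7. For the lower bound, take the system $S=S_{\ell,\ell}$ from that proof, and let $\psi(\bar b)=1$ exactly when some DR is applicable for $\bar b\in E_2^n$. This map is detecting, so it is enough to show that $\Gamma(\psi)\le L$.

If $\psi=0$ on $E_2^n(\alpha)$, then $\varphi_{AAR}$ is constant there. Suppose that $\psi=1$ on $E_2^n(\alpha)$. By Proposition 6(c), two tuples of this set that differ in one feature have the same applicable DR. Any two tuples of the set are joined by a sequence of such changes within the set, so $\varphi_{AAR}$ is again constant. Conversely, $\psi$ is constant wherever $\varphi_{AAR}$ is. Thus $\gamma_S$ is an uncertainty measure for $\psi$, and $\Gamma(\psi)\le L(S)\le L$. □

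## 6. Comparative Analysis of the Logarithmic and Quadratic Bounds

We now prescribe bounds on both the depth of an NDT and the total length. Throughout this section, $L\ge h\ge1$ are integers and $\lambda=\ln(L/h)$. We need two more constructions. The first joins several copies of $S_{q,\ell}$.

**Lemma 8** *Let $\ell\ge20$ and $3\le q\le\ell$ be integers such that $(q+1)^3\ell\le h$ and $\ell+\ell/q+11\ln\ell\le\lambda$. Then, for every $k\ge2$,*

$$H_k(h,L)\ge\left\lfloor\frac{h}{(q+1)^3\ell}\right\rfloor q^3\ell^2 .$$

*Proof.* Let $S$ be the union of $z=\lfloor h/((q+1)^3\ell)\rfloor$ copies of $S_{q,\ell}$ on disjoint sets of features. Joining certificates for the copies gives $h^a(S,k)\le z(q+1)^3\ell\le h$. By Proposition 6(a), $L(S)\le h|S_{q,\ell}|\le he^\lambda=L$.

Answer the queries in each copy separately, as in Lemma 4. After fewer than $zq^3\ell^2$ queries, some copy has received fewer than $q^3\ell^2$ of them. The set of applicable DRs of this copy is not yet determined. □

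The second construction uses blocks of decreasing size and a large set of feature values.

**Lemma 9** *Let $g$ be an integer with $1\le g<h$. If $k\ge(8h/g)^{h/g}+2$ and $\lambda\ge h\ln(8h/g)$, then*

$$H_k(h,L)\ge(h-g)(h-g+1)/2 .$$

*Proof.* Take $m=h-g$ blocks with

$$|B_j|=h-j,\qquad G_j=B_j,\qquad t_j=m-j,\qquad I_j=[j-1].$$

Then $|B_j|+|I_j|+1=h$ and $|B_j|-t_j=g$. Let $U_j$ consist of all words of block $j$ with exactly $g$ nonzero values. These values lie in $\{2,\dots,k-1\}$, so $|U_j|\le2^h(k-2)^g$.

A sparse set $A$ omits at least $g$ features of $B_j$. Hence at least $(k-2)^g$ words of $U_j$ vanish on $A\cap B_j$, and we may take $\sigma=2^{-h}$ in Lemma 5. Since $1-t_j/|G_j|\ge g/h$ and $m\le h$, we may take $\theta=(g/h)^h$. We have $n\le h(h-1)/2$, so $M\le h^2(2h/g)^h$. Using $2h^2\le4^h$, we obtain

$$2M\le(8h/g)^h\le(k-2)^g .$$

Lemma 5 gives a rich block system $S$ with $|S|\le h^3(2h/g)^h\le(8h/g)^h\le e^\lambda$. By Lemma 3, $h^a(S,k)\le h$ and $L(S)\le h|S|\le L$. By Lemma 4, $h^d(S,k)\ge\sum_{j=1}^m(m-j+1)=m(m+1)/2$. □

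**Theorem 10** *Let $k\ge2$, $L\ge h\ge1$, $\lambda=\ln(L/h)$, and $\mu=\min\{\lambda+1,h\}$.*

*(a) In all cases, $h\mu/1280\le H_k(h,L)\le h\min\{\lambda+1,(h+1)/2\}\le h\mu$.*

*(b) If $\lambda\to\infty$ and $\lambda/h\to0$, then $H_k(h,L)=(1+o(1))\,h\lambda$, uniformly in $k$.*

*(c) If $h\to\infty$, $\lambda/h\to\infty$, and $k\to\infty$, then $H_k(h,L)=(1/2+o(1))\,h^2$.*

*(d) If $h\ge2$, $k\ge(8h)^h+2$, and $\lambda\ge h\ln(8h)$, then $h(h-1)/2\le H_k(h,L)\le h(h+1)/2$.*

*Proof.* All upper bounds follow from Lemma 1, applied to $\gamma_S$, and Lemma 2. We prove the lower bounds.

(a) A single DR of length $h$ shows that $H_k(h,L)\ge h$, which is enough if $\mu<1280$. Otherwise, take $q=3$ and $\ell=\lfloor\mu/64\rfloor\ge20$. Then $(q+1)^3\ell=64\ell\le h$ and

$$\ell+\ell/3+11\ln\ell\le13\ell\le\mu-1\le\lambda .$$

Since $\lfloor x\rfloor\ge x/2$ for $x\ge1$, Lemma 8 gives

$$H_k(h,L)\ge\frac{27}{128}\,h\ell\ge\frac{27}{128^2}\,h\mu\ge\frac{h\mu}{1280}.$$

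(b) Put

$$q=\left\lfloor\min\{\lambda^{1/2},(h/\lambda)^{1/4}\}\right\rfloor,\qquad \ell=\left\lfloor\frac{\lambda-11\ln\lambda}{1+1/q}\right\rfloor .$$

Then $q\to\infty$, $\ell=(1-o(1))\lambda$, and $q=o(\ell)$. Eventually $\ell\le\lambda$, and therefore $\ell+\ell/q+11\ln\ell\le\lambda$ and $(q+1)^3\ell\le8(h/\lambda)^{3/4}\lambda=o(h)$. Thus Lemma 8 eventually applies and gives

$$H_k(h,L)\ge\bigl(h-(q+1)^3\ell\bigr)\left(1+\frac1q\right)^{-3}\ell=(1-o(1))\,h\lambda .$$

(c) Fix $\varepsilon$ with $0<\varepsilon<1/2$, and put $g=\lceil\varepsilon h\rceil$. Eventually $g<h$, $k\ge(8/\varepsilon)^{1/\varepsilon}+2$, and $\lambda\ge h\ln(8/\varepsilon)$. Since $h/g\le1/\varepsilon$, Lemma 9 applies and gives $H_k(h,L)\ge((1-\varepsilon)h-1)^2/2$. As $\varepsilon$ can be arbitrarily small, the statement follows.

(d) Apply Lemma 9 with $g=1$. □

For arbitrary solution maps, the upper bound in (2) is attained exactly. A standard example is the question whether at least one of $h$ DRs of length $h$ on disjoint sets of features is applicable (see [4]). By Theorem 10(d), the corresponding worst case for the AAR task is $h^2/2+O(h)$ when the number of feature values is not restricted.

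## 7. Conclusion

For the AAR task, the logarithmic bound of [1] has the best possible leading term, even for optimal DDTs and binary disjoint DRSs. Its factor $\ln L$ can be lowered by $\Theta(\ln\ln L)$ and no more. The quadratic bound can be asymptotically halved, and no smaller constant is valid for all $k$.

We have determined $H_k(h,L)$ only up to a constant factor when $\lambda$ is bounded, when $\lambda=\Theta(h)$, and when $k$ is fixed and $\lambda/h\to\infty$. The coefficient of $\ln\ln L$ in Theorem 7 also remains open. Our DRSs are obtained by an averaging argument, and it would be interesting to have explicit ones with the same parameters.
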